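\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\title{\bf Linear-Quadratic Mean Field Games with Common Noise: a Short Proof that the Riccati Strategies Are $O(1/N)$-Nash}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{myprob}{Problem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myassump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{myremark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\wg}{\widetilde{g}}

\begin{document}

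\maketitle

\noindent{\bf Abstract:}\quad This paper gives a short proof of the theorem of Si and Shi on decentralized open-loop asymptotic Nash equilibria of linear-quadratic mean field games with common noise. The state, the control and the state average may enter both diffusion terms, and the weights may be indefinite. We assume that the two limiting Riccati equations are solvable, with the effective control weight uniformly positive in the first and boundedly invertible in the second. First, we choose a variable for the deviation of an agent in which the limiting cost is a constant plus a square. Next, we compare the finite and limiting costs on the unit ball only, with error $O(1/\sqrt N)$. Finally, since this error is a quadratic polynomial along each line, interpolation at three points shows that for large $N$ no deviation gains more than $O(1/N)$. A production planning example shows that this order cannot be improved in general.

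\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field games, linear-quadratic control, common noise, $\varepsilon$-Nash equilibrium, Riccati equation

\section{Introduction}

The theory of {\it mean field games} (MFGs), founded by Lasry and Lions \cite{LL} and Huang et al. \cite{HMC}, produces strategies for a large population in which each agent uses only its own information. When a common noise acts on all agents, the limit of the state average is itself random (Carmona et al. \cite{CDL}). In either case the strategies come from a limit, and one has to prove that they form an $\varepsilon$-Nash equilibrium of the game with $N$ agents. This paper is about that proof in the {\it linear-quadratic} (LQ) case.

Two routes are in use; Huang and Zhou \cite{HZ} compare them. The fixed-point route solves a control problem with a frozen mean field. One then compares the finite and limiting costs at the candidate equilibrium, bounds the profitable deviations a priori, and repeats the comparison for these deviations. The result is $\varepsilon=O(1/\sqrt N)$; see Bensoussan et al. \cite{BSYY} and, with common noise, Li et al. \cite{LNWY}. Chen et al. \cite{CNW} treat indefinite weights under partial observation. The direct route starts from the finite game. Along it, Huang and Yang \cite{HY} obtained $\varepsilon=O(1/N)$ for feedback strategies, in a model whose diffusion terms do not contain the state, by rescaling the high-dimensional Riccati equations of the best response problem. Liu \cite{Liu} obtained a bound of order $1/N$ for entropy-regularized LQ games with continuous types.

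Recently, Si and Shi \cite{SS} studied the model in which the state, the control and the state average enter both diffusion terms and the control weight is indefinite. Their main theorem \cite[Theorem 3.4]{SS} says that, under convexity and Riccati solvability assumptions, explicit decentralized strategies form an open-loop $\varepsilon$-Nash equilibrium. The statement asks for $\varepsilon=O(1/\sqrt N)$, and the proof asserts $O(1/N)$. That proof uses three approximation estimates, an a priori bound on the deviation, and a duality computation over all $N$ agents, which requires two further matrix equations and a further backward equation. Cong et al. \cite{CSW} shortened the construction for the same dynamics to two Riccati equations, with $\varepsilon=O(1/\sqrt N)$. The present paper contributes the following.
\begin{itemize}
\item We prove the theorem of Si and Shi with $\varepsilon=O(1/N)$, against all centralized deviations. The proof consists of one completion of squares, one comparison of costs on the unit ball, and interpolation of a quadratic polynomial at $-1,0,1$. The interpolation replaces both the a priori bound and the duality computation, and it squares the rate. No equation is used beyond those defining the strategies.
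\item Apart from boundedness and integrability of the data, we assume only that the two limiting Riccati equations have uniformly nondegenerate solutions (Assumption \ref{A2}). The sign conditions on the state weights, the convexity of the finite game and the conditions on its Riccati system, all imposed in \cite{SS}, are not needed for large $N$. Remark \ref{rem} matches the two statements and lists the misprints of \cite{SS} that we correct.
\item We give an example in which a deviation gains at least $1/(80N)$ for every $N\geq2$.
\end{itemize}

Most of the tools are classical. Completion of squares is in Yong and Zhou \cite{YZ}, centering at the mean is used by Yong \cite{Yong}, and the invertible substitution $u\mapsto u-\Theta x$ is used by Sun et al. \cite{SLY}. The comparison of costs is the synchronous coupling of Sznitman \cite{Sz}, as in \cite{BSYY,LNWY}. That quadratic growth makes a minimizer stable is a general principle; see Bonnans and Shapiro \cite{BS}. What we add is the observation that, in the right variable, the crude comparison on the unit ball already implies the sharp bound for all deviations.

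Section 2 describes the game. Section 3 defines the strategies, proves the theorem and relates the proof to the fixed-point method. Section 4 contains the example, and Section 5 concludes.

\section{Problem formulation}

Fix $T>0$. A complete probability space carries independent one-dimensional Brownian motions $W_0,\dots,W_N$ and $\mathbb{R}^n$-valued initial states $\xi_1,\dots,\xi_N$. We write $\cF^0$, $\cF^i$ and $\cF$ for the augmented filtrations generated by $W_0$, by $(\xi_i,W_i,W_0)$, and by all initial states and noises. For a filtration $\mathcal{G}$, the space $L^2_{\mathcal{G}}$ consists of the progressively measurable processes $v$ with $\|v\|^2:=\EE\int_0^T|v|^2dt<\infty$. For a symmetric matrix $Q$ we put $|x|_Q^2:=\langle Qx,x\rangle$, which may be negative. A superscript $(N)$ denotes an average over the agents, as in $x^{(N)}:=\frac1N\sum_{j=1}^Nx_j$. Time arguments are usually omitted.

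The agent $\mathcal{A}_i$, $1\le i\le N$, has an $\mathbb{R}^k$-valued control $u_i$. Its state solves the {\it stochastic differential equation} (SDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i={}&\big(Ax_i+Bu_i+Ex^{(N)}+f\big)dt+\big(Cx_i+Du_i+Fx^{(N)}+g\big)dW_i\\
&+\big(\tC x_i+\tD u_i+\tF x^{(N)}+\wg\big)dW_0,\\
x_i(0)={}&\xi_i,
\end{aligned}\right.
\end{equation}
and its cost is
\begin{equation}\label{cost}
\cJ_i(u_i,u_{-i})=\frac12\EE\bigg[\int_0^T\Big(\big|x_i-\Gamma_1x^{(N)}-\eta_1\big|_Q^2+|u_i-\eta_2|_R^2\Big)dt+\big|x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0\big|_G^2\bigg].
\end{equation}
The sets of centralized and decentralized strategies are $\cU^c:=L^2_{\cF}$ and $\cU_i^d:=L^2_{\cF^i}$.

\begin{myassump}\label{A1}
The data do not depend on $N$ and satisfy:

(i) $A,B,E,C,D,F,\tC,\tD,\tF,Q,R,\Gamma_1$ are bounded measurable deterministic matrix functions, $G,\Gamma_0$ are constant matrices, and $Q,R,G$ are symmetric;

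(ii) $f,g,\wg,\eta_1,\eta_2\in L^2_{\cF^0}$, and $\eta_0$ is $\cF_T^0$-measurable and square integrable;

(iii) the $\xi_i$ are i.i.d.\ and square integrable with mean $\bar\xi$, and are independent of the noises.
\end{myassump}

\begin{myprob}\label{prob}
Find $u_i^*\in\cU_i^d$, $1\le i\le N$, such that for every $i$
$$
\cJ_i(u_i^*,u_{-i}^*)\le\inf_{u_i\in\cU^c}\cJ_i(u_i,u_{-i}^*)+\varepsilon,\qquad\varepsilon=O(1/N).
$$
\end{myprob}

We use the basic facts on linear equations; see \cite[Chapters 1 and 7]{YZ}. A linear SDE, or a linear {\it backward SDE} (BSDE) in the filtration $\cF^0$, with bounded coefficients and square integrable data has a unique square integrable solution, and the supremum over $[0,T]$ of its state is square integrable. Moreover, if
$$
dZ=(\mathsf{A}Z+b)dt+\sum_{l=0}^N(\mathsf{C}_lZ+\gamma_l)dW_l,\qquad|\mathsf{A}|^2+\sum_{l=0}^N|\mathsf{C}_l|^2\le\kappa,
$$
then It\^o's isometry and Gronwall's inequality give
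\begin{equation}\label{basic}
\EE|Z(t)|^2\le c\,\EE\bigg[|Z(0)|^2+\int_0^t\Big(|b|^2+\sum_{l=0}^N|\gamma_l|^2\Big)ds\bigg],
\end{equation}
where $c$ depends only on $\kappa$ and $T$. Below, $c$ may change from line to line but never depends on $N$, on the agent or on the deviation.

\section{Main Result}

\subsection{The Riccati equations and the decentralized strategies}

Consider the Riccati equations
\begin{equation}\label{P}
\dot P+PA+A^\top P+C^\top PC+\tC^\top P\tC+Q=\tP^\top\cR^{-1}\tP,\qquad P(T)=G,
\end{equation}
\begin{equation}\label{Lambda}
\left\{\begin{aligned}
&\dot\Lambda+\Lambda(A+E)+A^\top\Lambda+C^\top P(C+F)+\tC^\top\Lambda(\tC+\tF)+Q-Q\Gamma_1=L\Sigma^{-1}H,\\
&\Lambda(T)=G-G\Gamma_0,
\end{aligned}\right.
\end{equation}
and the linear BSDE
\begin{equation}\label{phi}
\left\{\begin{aligned}
&d\varphi=-\big(A^\top\varphi+\tC^\top\beta+\Lambda f+C^\top Pg+\tC^\top\Lambda\wg-Q\eta_1-L\Sigma^{-1}\Phi\big)dt+\beta\,dW_0,\\
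&\varphi(T)=-G\eta_0,
\end{aligned}\right.
\end{equation}
where
$$
\begin{aligned}
\cR&:=R+D^\top PD+\tD^\top P\tD,&\qquad\tP&:=B^\top P+D^\top PC+\tD^\top P\tC,\\
\Sigma&:=R+D^\top PD+\tD^\top\Lambda\tD,&H&:=B^\top\Lambda+D^\top P(C+F)+\tD^\top\Lambda(\tC+\tF),\\
L&:=\Lambda B+C^\top PD+\tC^\top\Lambda\tD,&\Phi&:=B^\top\varphi+D^\top Pg+\tD^\top(\Lambda\wg+\beta)-R\eta_2.
\end{aligned}
$$

\begin{myassump}\label{A2}
Equations (\ref{P}) and (\ref{Lambda}) have absolutely continuous solutions $P=P^\top$ and $\Lambda$ on $[0,T]$ such that $\cR\ge\delta I$ for some $\delta>0$ and $\Sigma^{-1}$ is bounded.
\end{myassump}

Under this assumption (\ref{phi}) has a unique solution $(\varphi,\beta)$, and $\Theta:=-\cR^{-1}\tP$ is bounded. Define the $\cF^0$-adapted processes $\bar x$ and $\bar u$ by the linear SDE
\begin{equation}\label{mean}
d\bar x=\big((A+E)\bar x+B\bar u+f\big)dt+\widetilde\sigma\,dW_0,\qquad\bar x(0)=\bar\xi,\qquad\bar u:=-\Sigma^{-1}(H\bar x+\Phi),
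\end{equation}
where, here and below,
$$
\sigma:=(C+F)\bar x+D\bar u+g,\qquad\widetilde\sigma:=(\tC+\tF)\bar x+\tD\bar u+\wg.
$$
We call (\ref{state}) with $\bar x$ in place of $x^{(N)}$ the {\it frozen equation}. The strategy of $\mathcal{A}_i$ is
\begin{equation}\label{strategy}
u_i^*:=\bar u+\Theta(\bar x_i-\bar x),
\end{equation}
where $\bar x_i$ solves the frozen equation under the feedback (\ref{strategy}). This is a linear SDE driven by $(\xi_i,W_i,W_0)$, so $u_i^*\in\cU_i^d$. The actual states are then given by (\ref{state}).

\subsection{Open-loop decentralized Nash equilibrium}

\begin{mythm}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the strategies (\ref{strategy}) solve Problem \ref{prob}. That is, there are constants $c$ and $N_0$ such that for $N\ge N_0$ and $1\le i\le N$,
\begin{equation}\label{nash}
\cJ_i(u_i^*,u_{-i}^*)\le\inf_{u_i\in\cU^c}\cJ_i(u_i,u_{-i}^*)+\frac cN.
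\end{equation}
If in addition $\cJ_i$ is uniformly convex in $u_i$ for each $N$, as assumed in \cite{SS}, one may take $N_0=1$.
\end{mythm}

\begin{proof}
{\it Step 1. A variable for the deviation.} Fix $i$. For $v\in\cU^c$ and $1\le j\le N$, let $y_j$ solve
\begin{equation}\label{y}
dy_j=(Ay_j+Ba_j)dt+(Cy_j+Da_j+\sigma)dW_j+(\tC y_j+\tD a_j)dW_0,\qquad y_j(0)=\xi_j-\bar\xi,
\end{equation}
with $a_i:=\Theta y_i+v$ and $a_j:=\Theta y_j$ for $j\ne i$. Adding (\ref{mean}) shows that $\bar x+y_j$ solves the frozen equation with the control $\bar u+a_j$. Hence $\bar u+a_j=u_j^*$ for $j\ne i$, and also for $j=i$ when $v=0$. Every $u_i\in\cU^c$ equals $\bar u+a_i$ for some $v$: solve (\ref{y}) with $a_i=u_i-\bar u$ and put $v=a_i-\Theta y_i$. So we must bound $J_N(v)-J_N(0)$ from below, where
$$
J_N(v):=\cJ_i(\bar u+a_i,u_{-i}^*).
$$
With $r:=\bar x-\Gamma_1\bar x-\eta_1$ and $r_0:=\bar x(T)-\Gamma_0\bar x(T)-\eta_0$, the corresponding frozen cost is
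$$
J(v):=\frac12\EE\bigg[\int_0^T\big(|y_i+r|_Q^2+|a_i+\bar u-\eta_2|_R^2\big)dt+|y_i(T)+r_0|_G^2\bigg].
$$

{\it Step 2. The frozen cost is a square.} We show that
\begin{equation}\label{square}
J(v)=J(0)+\frac12\EE\int_0^T|v|_{\cR}^2\,dt.
\end{equation}
Put $p:=\Lambda\bar x+\varphi$ and write $dp=\mu\,dt+q\,dW_0$. Then $q=\Lambda\widetilde\sigma+\beta$, $p(T)=Gr_0$, and
\begin{equation}\label{linear}
\begin{aligned}
B^\top p+D^\top P\sigma+\tD^\top q+R(\bar u-\eta_2)&=H\bar x+\Sigma\bar u+\Phi=0,\\
\mu+A^\top p+C^\top P\sigma+\tC^\top q+Qr&=L\Sigma^{-1}H\bar x+L\bar u+L\Sigma^{-1}\Phi=0.
\end{aligned}
\end{equation}
In each line we have collected the terms in $\bar x$, the terms in $\bar u$, and the rest. In the second line the coefficient of $\bar x$ is the left side of (\ref{Lambda}), and the rest is read off from (\ref{phi}).

Write $(y,a)=(y_i,a_i)$ and $V:=\frac12|y|_P^2+\langle p,y\rangle$. The terminal cost in $J(v)$ is $V(T)+\frac12|r_0|_G^2$. By It\^o's formula, the drift of $V$ plus the running cost equals
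$$
\begin{aligned}
&\tfrac12\langle\dot Py,y\rangle+\langle Py+p,Ay+Ba\rangle+\tfrac12|Cy+Da+\sigma|_P^2+\tfrac12|\tC y+\tD a|_P^2\\
&\qquad+\langle\mu,y\rangle+\langle q,\tC y+\tD a\rangle+\tfrac12|y+r|_Q^2+\tfrac12|a+\bar u-\eta_2|_R^2.
\end{aligned}
$$
Sort this by degree in $(y,a)$. The part of degree zero does not depend on $v$. The part of degree one vanishes, because the coefficients of $a$ and $y$ are the two lines of (\ref{linear}). By (\ref{P}), the part of degree two is
$$
\tfrac12\langle\cR^{-1}\tP y,\tP y\rangle+\langle\tP y,a\rangle+\tfrac12|a|_{\cR}^2=\tfrac12|a-\Theta y|_{\cR}^2=\tfrac12|v|_{\cR}^2.
$$
The stochastic integrals in $V$ have mean zero by the Burkholder--Davis--Gundy inequality, since $y,p$ have square integrable suprema and $a,\sigma,q\in L^2_{\cF}$. As $V(0)$ does not depend on $v$, (\ref{square}) follows.

{\it Step 3. Comparison on the unit ball.} We show that, for a constant $c_0$,
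\begin{equation}\label{ball}
|J_N(v)-J(v)|\le\rho:=\frac{c_0}{\sqrt N}\qquad\text{whenever }\|v\|\le1.
\end{equation}
Let $\|v\|\le1$. By (\ref{basic}), $\EE|y_j(t)|^2\le c$ for all $j$ and $t$, so $\gamma_j:=Cy_j+Da_j+\sigma$ satisfies $\|\gamma_j\|\le c$. Averaging (\ref{y}) gives
$$
dy^{(N)}=\Big((A+B\Theta)y^{(N)}+\frac{Bv}N\Big)dt+\sum_{j=1}^N\frac{\gamma_j}N\,dW_j+\Big((\tC+\tD\Theta)y^{(N)}+\frac{\tD v}N\Big)dW_0,
$$
and $\EE|y^{(N)}(0)|^2=\EE|\xi_1-\bar\xi|^2/N$. Hence $\EE|y^{(N)}(t)|^2\le c/N$ by (\ref{basic}).

Let $x_1,\dots,x_N$ solve (\ref{state}) with the controls $\bar u+a_j$. Put $z_j:=x_j-\bar x-y_j$ and $e:=x^{(N)}-\bar x$. Subtracting the frozen equation from (\ref{state}) gives
$$
dz_j=(Az_j+Ee)dt+(Cz_j+Fe)dW_j+(\tC z_j+\tF e)dW_0,\qquad z_j(0)=0.
$$
By (\ref{basic}), and then by $e=y^{(N)}+z^{(N)}$,
$$
\EE|z_j(t)|^2\le c\int_0^t\EE|e|^2ds,\qquad\EE|e(t)|^2\le\frac cN+c\int_0^t\EE|e|^2ds.
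$$
Gronwall's inequality yields $\EE|e(t)|^2+\EE|z_i(t)|^2\le c/N$ on $[0,T]$. Now $J_N(v)$ is obtained from $J(v)$ by adding $z_i-\Gamma_1e$ to $y_i+r$, and $z_i(T)-\Gamma_0e(T)$ to $y_i(T)+r_0$. So (\ref{ball}) follows from the Cauchy--Schwarz inequality.

{\it Step 4. Interpolation.} Fix $v$ with $\|v\|=1$, and put $h(s):=J_N(sv)-J(sv)$ for $s\in\mathbb{R}$. All states and controls are affine in $s$, so $h$ is a polynomial of degree at most two. By (\ref{ball}), $|h|\le\rho$ at $-1,0,1$. Therefore, for every real $s$,
$$
h(s)-h(0)=\frac{h(1)-h(-1)}2\,s+\frac{h(1)-2h(0)+h(-1)}2\,s^2\ge-\rho|s|-2\rho s^2.
$$
Choose $N_0$ so that $\rho\le\delta/8$ for $N\ge N_0$. For such $N$, (\ref{square}) and $\cR\ge\delta I$ give
$$
J_N(sv)-J_N(0)\ge\frac\delta2s^2-\rho|s|-2\rho s^2\ge\frac\delta4s^2-\rho|s|\ge-\frac{\rho^2}\delta=-\frac{c_0^2}{\delta N}.
$$
Every element of $\cU^c$ has the form $sv$, so this proves (\ref{nash}).

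Finally, a uniformly convex continuous quadratic functional is bounded below. Under the additional hypothesis, enlarging $c$ therefore covers the finitely many $N<N_0$.
\end{proof}

\begin{myremark}\label{rem}
We explain why Theorem \ref{main} contains \cite[Theorem 3.4]{SS}. In the notation of that paper, $\Lambda=P+K$, $\Sigma=\cR+\tD^\top K\tD$ and $H=\tP+\widetilde K$, and (\ref{strategy}) is the strategy stated there.

(i) Assumption \ref{A2} follows from Assumptions 3.3 and 3.4 of \cite{SS}, which require solutions $P,K$ with $\cR>0$ and $\Sigma>0$. We read these inequalities as uniform in $t$. This is automatic if $R,D,\tD$ are continuous, and \cite{SS} uses it in treating the feedback coefficients as bounded. Without uniformity the strategies need not be admissible. For instance, take $n=k=T=1$, $\tD=G=\eta_2=1$, $\Gamma_0=2$, $R(t)=1+t$ for $t>0$, $R(0)=2$, and all other data zero. Then $P=1$, $\Lambda=-1$ and $\Sigma(t)=t$ for $t>0$, so $\bar u=(1+t)/t$ is not square integrable.

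(ii) We have corrected some misprints in the limiting equations of \cite{SS}. Equation (3.19) there, for $K$, omits the term $\tC^\top K\tC$, which is present in its finite-$N$ version (3.9) and in the equation given there for $P+K$. In equation (3.20) there, for $\varphi$, two terms of $L$ carry a minus sign, while the finite-$N$ version (3.10) has plus signs. The equation for $\bar x^*$ omits the factors $B$ and $\tD$ before $\Sigma^{-1}H$, which the dimensions require. A few transposes have also been adjusted.

(iii) The results of \cite{SS} on the exact equilibrium of the finite game and on its Riccati system (Theorems 3.1--3.3 there) are neither used nor reproved here.
\end{myremark}

\subsection{Comparison with the fixed-point method}

The proof also shows that (\ref{strategy}) solves the fixed-point problem, in agreement with \cite[Section 3.3]{SS}. By (\ref{square}), $u_i^*$ is the unique optimal control when the mean field is frozen at $\bar x$. For consistency, take $v=0$. By symmetry, $\EE[y_i(t)\mid\cF_t^0]=\EE[y^{(N)}(t)\mid\cF_t^0]$. The law of the left side does not depend on $N$, while the right side has second moment at most $c/N$ by Step 3. Hence both vanish, that is, $\EE[\bar x_i(t)\mid\cF_t^0]=\bar x(t)$.

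The usual fixed-point verification can be seen in \cite[Section 2.2]{LNWY}, which has dynamics of the same form, a different information structure and a uniformly positive $R$. It uses two lemmas at the candidate equilibrium and two more for a deviation. Between them, the positivity of $R$ bounds the profitable deviations. Here Step 3 does the work of all four lemmas at once. Step 4 makes the a priori bound unnecessary, which is why the signs of $Q,R,G$ play no role, and it turns the error $\rho$ into $\rho^2/\delta$.

\section{An application to a production planning problem}

We use a simple variant of the inventory model of \cite[Section 4]{SS} to show that the order in (\ref{nash}) is attained. There are $N$ manufacturers. The $i$-th has inventory $x_i$, measured from a reference level, and net production rate $u_i$. It pays for production and for its final distance from the average inventory:
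$$
dx_i=u_i\,dt,\qquad x_i(0)=\xi_i,\qquad\cJ_i(u_i,u_{-i})=\frac12\EE\bigg[\int_0^1u_i^2\,dt+\big(x_i(1)-x^{(N)}(1)\big)^2\bigg].
$$
The $\xi_i$ are i.i.d.\ with mean $0$ and variance $1$. Thus $n=k=T=1$, $B=R=G=\Gamma_0=1$, and the other coefficients vanish.

\begin{mypro}
In this model Assumptions \ref{A1} and \ref{A2} hold, and for every $N\ge2$,
$$
\cJ_i(u_i^*,u_{-i}^*)-\inf_{u_i\in\cU^c}\cJ_i(u_i,u_{-i}^*)\ge\frac1{80N}.
$$
\end{mypro}

\begin{proof}
We have $P(t)=1/(2-t)$, $\Lambda=0$, $\cR=\Sigma=1$ and $\varphi=\bar x=\bar u=0$. Hence $\bar x_j(t)=(1-t/2)\xi_j$ and $u_j^*=-\xi_j/2$. Put $\theta:=1-1/N$ and $\zeta:=\frac1{2N}\sum_{j\ne i}\xi_j$. Then $\zeta$ is $\cF_0$-measurable and independent of $\xi_i$, and $\EE\zeta^2=\theta/(4N)$. Under the deviation $u_i=u_i^*+s\zeta$,
$$
x_i(1)-x^{(N)}(1)=\theta\xi_i/2-(1-\theta s)\zeta,
$$
so the cost decreases by $\frac12\big(1-s^2-(1-\theta s)^2\big)\EE\zeta^2$. For $s=\theta/(1+\theta^2)$ this equals $\theta^3/\big(8(1+\theta^2)N\big)$, which is at least $1/(80N)$ because $\theta\ge1/2$.
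\end{proof}

\section{Conclusion}

When the two limiting Riccati equations have uniformly nondegenerate solutions, the decentralized strategies of Si and Shi form an open-loop $O(1/N)$-Nash equilibrium for large $N$, and this order is optimal in general. The last step of the proof needs only that the finite and limiting costs are quadratic, that they are close on a ball, and that the limiting cost grows quadratically away from its minimizer. It is therefore available in any other LQ MFG in which these three facts can be checked.

\end{document}
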